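# Optimal Thresholds in Multi-Level Processor Sharing with a Decreasing Hazard Rate: Uniqueness, Guaranteed Gain and Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of thresholds in a single server queue with several priority levels, each served by Processor Sharing (PS). Arrivals are Poisson, the load is any $\rho<1$, and the job size distribution is any distribution with finite mean and decreasing hazard rate. For two levels we prove that the expected sojourn time is a convex function of $1/(1-\rho_\theta)$, where $\rho_\theta$ is the high priority load. For non-exponential sizes the optimal threshold is unique, and it is non-decreasing in the arrival rate. For $n$ levels we give explicit thresholds that achieve at least the fraction $1-1/n$ of the largest gain over PS that is possible without knowing job sizes. No larger fraction holds uniformly in the load. Finally, we show that the fraction achieved by any set of thresholds equals the probability that this set hits a certain random interval. It follows that additional levels have diminishing returns.

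**Key-words:** Two Level Processor Sharing, Multi-Level Processor Sharing, decreasing hazard rate, convexity, submodularity.

## 1 Introduction

A scheduler that does not know job sizes can still favor short jobs by looking at the service they have attained. If the size distribution has a decreasing hazard rate (DHR), the best such discipline is Foreground-Background (FB), which serves the jobs with the least attained service [13]. FB needs a continuum of priorities. Multi-Level Processor Sharing (MLPS) [10, 11] uses finitely many, separated by thresholds, and Two Level Processor Sharing (TLPS) uses one threshold. One would like to know where to put the thresholds and how much of the gain of FB they recover.

Aalto, Ayesta and Nyberg-Oksanen [2] proved that under DHR every threshold is at least as good as plain PS. Aalto and Ayesta [1] proved that splitting a level helps in several cases, and observed numerically that a few levels come close to FB. Avrachenkov, Brown and Osipova [5] approximated the optimal TLPS threshold for hyper-exponential sizes with two widely separated phases. For more phases they derived an upper bound on the expected sojourn time and located the optimum numerically. The optimization of MLPS disciplines is listed as open in [14]. The recent results on two priority classes in [7, 12] concern schedulers that receive information on job sizes.

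Here we treat Poisson arrivals, every load $\rho<1$, and every DHR distribution with finite mean. This covers hyper-exponential distributions with any number of phases, heavy-tailed Weibull distributions, and the Pareto distributions $\overline F(x)=(1+x)^{-\alpha}$, $\alpha>1$. The variance may be infinite.

Section 2 describes the model. It also extends the upper bound of [5] to DHR distributions and to intermediate levels.

In Section 3 we study TLPS. We prove that the expected sojourn time is convex in $1/(1-\rho_\theta)$, where $\rho_\theta$ is the high priority load. So, for non-exponential sizes, there is exactly one local minimum, and it can be found by bisection. We bound the effect of a wrong threshold and show that the optimal one is non-decreasing in the arrival rate.

In Section 4 we allow $n$ levels. We prove that thresholds equally spaced in $1/(1-\rho_\theta)$ recover at least the fraction $1-1/n$ of the gain of FB over PS. In particular, the single threshold defined by $\rho_\theta=\rho/(2-\rho)$ recovers at least one half. The constant $1/n$ is best possible as $\rho\to0$, and its order is best possible at each fixed load. We then represent the gain as a hitting probability. This shows that the gain is submodular in the set of thresholds and that the optimal gain is concave in the number of levels.

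Two technical lemmas are proved in the Appendix.

## 2 Model description

### 2.1 Main definitions

Jobs arrive at a unit speed server in a Poisson process of rate $\lambda$. Their sizes are independent, with finite mean and tail $\overline F(x)=\exp(-\int_0^xh)$. Throughout, the hazard rate $h$ is non-increasing and right-continuous on $(0,\infty)$, and the load is $\rho<1$. We write $\mu=-dh$, a non-negative measure.

Let $\Theta=\{\theta_1<\dots<\theta_{n-1}\}$, $\theta_0=0$ and $\theta_n=\infty$. A job is at level $i$ while its attained service is between $\theta_{i-1}$ and $\theta_i$. The non-empty level with the smallest index is served by PS. Let $T(x)$ be the expected sojourn time of a job of size $x$, and let $\overline T(\Theta)$ be the overall expected sojourn time. The gain of $\Theta$ and the largest possible gain are
$$g(\Theta)=\overline T^{PS}-\overline T(\Theta),\qquad g^*=\overline T^{PS}-\overline T^{FB}.$$

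We use the notation
$$\phi(x)=\lambda\overline F(x),\qquad \rho_x=\int_0^x\phi,\qquad \delta_x=1-\rho_x,\qquad z_x=1/\delta_x,$$
$$A_{a,x}=\int_a^x(t-a)\phi(t)\,dt,\qquad A_x=A_{0,x},\qquad W_x=A_xz_x,$$
$$\sigma_x=A_x+x\delta_x=\int_0^x\delta_t\,dt,\qquad \tau_x=\sigma_xz_x^2=\frac{W_x+x}{1-\rho_x}.$$
Here $\tau_x$ is the expected sojourn time of a job of size $x$ under FB [10], and $dW_x/dx=\phi(x)\tau_x$. We also need
$$m_x=\int_{(0,x]}A\,d\mu=\int_0^xt\phi(t)\,(h(t)-h(x))\,dt=\rho_x-x\phi(x)-h(x)A_x.\tag{1}$$
The function $m_x$ is non-decreasing, and $0\le m_x\le\rho_x$.

### 2.2 The expected sojourn time in the MLPS system

Consider a level $(a,c]$ with $0\le a<c\le\infty$. Put $\ell=c-a$ and
$$k(s)=z_a\phi(a+s)\,1_{\{0\le s<\ell\}},\qquad q=\int k,\qquad R=\frac1{1-q}=\frac{z_c}{z_a}.$$
The Kleinrock–Muntz formula [10, 11] states that, for $0<s\le\ell$,
$$T(a+s)=\tau_aG(s)+sz_c,\qquad G(s)=1+2\int_0^su,\tag{2}$$
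where $u$ is the bounded solution of
$$u(s)=k(s)+\int_0^\ell k(t)\,u(|s-t|)\,dt.\tag{3}$$
This solution is unique by contraction [4]. The function called $\alpha'$ in [4, 5] is $R+2(W_a+a)u$.

Equation (3) is the covariance equation of a self-exciting point process, and we solve it as Hawkes [8] did. Let $\varepsilon_s$ be the unit mass at $s$, let $\check f(s)=f(-s)$, and identify densities with measures. Put
$$r=\sum_{j\ge1}k^{*j},\qquad U=\varepsilon_0+r,\qquad C=U*\check U.$$
Since $C=\check U+k*C$, the density of $C$ on $(0,\infty)$ solves (3). Thus
$$u(s)=r(s)+\int_0^\infty r(y)r(s+y)\,dy,\qquad G(s)=C([-s,s]).\tag{4}$$

**Lemma 1.** *Let $a>0$. If $c=\infty$, then $r$ is log-convex. For every $c$, the functions $r$ and $u$ are non-increasing on $(0,\infty)$.*

**Proof.** See the Appendix. ∎

The first statement is a continuous version of a theorem of de Bruijn and Erdős [6]. For $c=\infty$, the monotonicity of $u$ corresponds to the concavity result of Kim and Kim [9].

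### 2.3 The loss of one level

Following [1, 2], we compare disciplines through their truncated unfinished work. For $a\le x\le c$ put
$$E_{a,c}(x)=\int_a^x\phi(t)\,(T(t)-\tau_t)\,dt,\qquad \xi=x-a,\qquad K=\int_0^\xi k=1-\frac{\delta_x}{\delta_a}.$$

**Lemma 2.** *We have*
$$(z_c-z_x)A_{a,x}\le E_{a,c}(x)\le(z_c-z_x)(A_{a,x}+\sigma_aK^2)\le(z_c-z_x)A_x.\tag{5}$$

**Proof.** The identity
$$A_x=A_a+a\delta_aK+A_{a,x}\tag{6}$$
gives the last inequality. Together with (2) and $\int_a^x\phi\tau=W_x-W_a$, it also gives
$$E_{a,c}(x)=(z_c-z_x)A_{a,x}+\sigma_az_a\Big(\int_0^\xi kG-\frac K{1-K}\Big).$$
This settles the case $a=0$. For $a>0$ it is enough to prove
$$K+\frac{K^2}{1-K}\le\int_0^\xi kG\le K+RK^2.\tag{7}$$

Let $f(s)=\int_s^\xi k$ for $s\le\xi$, let $f=0$ beyond $\xi$, and put $I=\int_0^\xi fu$. Then $\int_0^\xi kG=K+2I$. Multiplying (3) by $f$ and integrating,
$$I=\frac{K^2}2+\int_0^\xi\!\!\int_0^\ell f(s)k(t)\,u(|s-t|)\,dt\,ds.$$
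For $t<\xi$ we have $k=-f'$. So this part of the double integral equals
$$-\int_0^\xi u(y)\int_0^\infty\frac{d}{ds}\big[f(s)f(s+y)\big]\,ds\,dy=KI.$$
For $t>\xi$, since $f$ and $u$ are both non-increasing,
$$0\le\int_0^\xi f(s)u(t-s)\,ds\le\int_0^\xi f(s)u(\xi-s)\,ds\le I.$$
Hence $K^2/2+KI\le I\le K^2/2+qI$, which is (7). ∎

The upper bound in (7) amounts to replacing $u$ by $Rk$. This replacement was introduced in [5], for $c=\infty$ and hyper-exponential sizes.

**Proposition 3.** *Let $L(a,c)=\int_{(a,c)}E_{a,c}\,d\mu$. Then*
$$\lambda\,(g^*-g(\Theta))=\sum_{i=1}^nL(\theta_{i-1},\theta_i),\tag{8}$$
$$L(0,c)=\int_{(0,c)}(z_c-z_x)A_x\,\mu(dx)=\int_0^cm_x\,dz_x.\tag{9}$$
*In particular $\lambda g^*=L(0,\infty)$, which is positive unless $F$ is exponential.*

**Proof.** The left side of (8) equals $\int h\phi\,(T-\tau)$, and the level $(a,c]$ contributes $\int_a^ch\,dE_{a,c}$. Integrate by parts. The boundary terms vanish by (5) and the bound $h(x)A_x\le\rho_x$ from (1). For $a=0$ the bounds in (5) coincide, which gives (9). ∎

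We also need the effect of moving the lower end of a level. Call a function *positively odd* if it is odd and non-negative on $(0,\infty)$. Suppose that $f$ is positively odd and that $b$ is even and non-increasing on $(0,\infty)$. Then $b*f$ is positively odd, because
$$(b*f)(s)=\int_0^\infty f(y)\,[b(s-y)-b(s+y)]\,dy.$$
By Lemma 1, the function $\Delta=C*(r-\check r)$ is therefore positively odd.

**Lemma 4.** *For $0<a<x<c\le\infty$,*
$$-\partial_aE_{a,c}(x)=\int_0^\xi\!\!\int_\xi^\ell k(y)k(t)\Big[\frac{G(t)-G(y)}q+2(W_a+a)\Delta(t-y)\Big]dt\,dy.\tag{10}$$
*This quantity is non-negative and non-decreasing in $c$.*

**Proof.** See the Appendix. ∎

## 3 The system with two levels

### 3.1 Notations

In this section $a=\theta$ and $c=\infty$. We omit the subscript $\theta$ and denote $d/d\theta$ by a dot. Integrals without limits are over $(0,\infty)$. Put
$$\eta=r(0)=\phi(\theta)z,\qquad \nu=-r',\qquad \kappa=h(\theta)-\eta,\qquad J=\int r^2,$$
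$$p_1(s)=\int\nu(y)r(s+y)\,dy,\qquad p_2(s)=\int r(y)\nu(s+y)\,dy,\qquad \Omega=p_1-p_2.$$
Here $\kappa=\nu(0+)/\eta$. Integration by parts gives $p_1+p_2=\eta r$, and $\int p_2=J$.

The log-convexity of $r$ has two consequences.

1. The ratio $\nu/r$ is non-increasing. Hence $\zeta:=\kappa r-\nu\ge0$.
2. The ratio $\Omega/r=2p_1/r-\eta$ is non-decreasing, because $r(s+y)/r(s)$ is non-decreasing in $s$. Since $\Omega(0)=0$, we get $\Omega\ge0$.

Finally, define
$$\psi_1=\frac1\eta\int\Omega=R-1-\frac{2J}\eta,\qquad \psi_2=\frac1\eta\int r\Omega,\qquad \Psi(\theta)=\delta\psi_1+2\sigma\psi_2.$$

### 3.2 Convexity of the expected sojourn time

**Theorem 5.** *For every DHR distribution with finite mean and every $\rho<1$, the TLPS expected sojourn time $\overline T(\theta)$ is a convex function of $z=1/(1-\rho_\theta)$. More precisely,*
$$\lambda\,\frac{d\overline T}{dz}=m_\theta-\Psi(\theta)\quad\text{almost everywhere},\tag{11}$$
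*where $m_\theta$ is non-decreasing and $\Psi$ is non-increasing.*

**Proof.** *Step 1: the motion of $r$.* Away from the origin, $\phi'=-h\phi$ belongs to $L^1\cap L^2$. So $k$ and $r$ are continuously differentiable in $\theta>0$ with values in $L^1\cap L^2$, and $\nu$ is continuous with values in this space. We have $\dot k=k'+\eta k$, $\dot r=U*U*\dot k$ and $r'=U*(k'+\eta k)$. Therefore
$$\dot r=-\nu-v,\qquad\text{where } v=\nu*r.$$
Almost everywhere we also have
$$\dot\eta=-\kappa\eta,\quad \dot z=\eta z,\quad \dot\delta=-\eta\delta,\quad \dot R=-\eta R,\quad \dot\sigma=\delta.$$

Put $H=\int rv=\int rp_1$, so that $\psi_2=2H/\eta-J$. Then
$$\dot J=-\eta^2-2H=-\eta(\eta+J+\psi_2),\qquad \dot H=\dot\eta J+\int\dot r\,(v+\Omega).\tag{12}$$
For the second formula, write $H=\iint\nu(s)r(y)r(s+y)\,dy\,ds$. The two factors $r$ contribute $\int\dot r\,(p_1+v)$. In the increment due to $\nu$ we integrate by parts in $s$ before passing to the limit, which contributes $\dot\eta J-\int\dot r\,p_2$. This argument needs no derivative of $h$, and it shows that $H$ and $\Psi$ are locally Lipschitz.

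*Step 2: the first derivative.* Taking $s=0$ in (3) and (4) gives $\int ku=J$. We compute $\lambda\overline T=\int\phi\,dT$ from (2), including the jump of $T$ at $\theta$:
$$\lambda\overline T(\theta)=(z-1)+\eta Az+(R-1)+2\sigma zJ.$$
Differentiate, use (12), and divide by $\dot z=\eta z$:
$$\lambda\frac{d\overline T}{dz}=1-\delta R+(2\eta-h)A+\theta\phi+\frac{2\delta J}\eta-2\sigma(\eta+\psi_2).$$
Since $\sigma\eta=\eta A+\theta\phi$, this is (11).

*Step 3: the derivative of $\Psi$.* From (12) and $\int r\zeta=\kappa J-\eta^2/2$ we get
$$\dot\psi_1=-\eta\psi_1+2\psi_2-\frac2\eta\int r\zeta.$$
Consequently
$$\dot\Psi=-2\delta(\eta\psi_1-2\psi_2)-\frac{2\delta}\eta\int r\zeta+2\sigma\dot\psi_2.\tag{13}$$
The middle term is non-positive. For the first term, choose $s_0$ with $r(s_0)=\eta/2$. The function $1-2r/\eta$ changes sign from negative to positive at $s_0$, and $\Omega/r$ is non-decreasing. Hence
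$$\eta\psi_1-2\psi_2=\int\Omega\Big(1-\frac{2r}\eta\Big)\ge\frac{\Omega(s_0)}{r(s_0)}\int r\Big(1-\frac{2r}\eta\Big)=\frac{\Omega(s_0)}{r(s_0)}\,\psi_1\ge0.$$

*Step 4: the sign of $\dot\psi_2$.* We have $H-\eta J=-\int rp_2$, $\Omega-\eta r=-2p_2$ and $\int\nu v=\int\nu p_2$. With (12) and $\dot J=2\int r\dot r$, these give
$$\begin{aligned}\eta\dot\psi_2&=2\dot H+2\kappa H-\eta\dot J\\&=-2\kappa\int rp_2-2\int(\nu+v)(v-2p_2)\\&=-2\int\zeta p_2-2\int v(v-2p_2).\end{aligned}$$
It remains to show that the last integral is non-negative.

By Parseval's identity, $\nu*r$ and $\check\nu*r$ have the same $L^2$ norm. That is, $\int v^2=\int p_1^2+\int p_2^2$. Therefore
$$\int v(v-2p_2)-\int\Omega\,(v-p_2)=\int(p_1-v)(p_1+p_2)=\eta\int(p_1-v)\,r=0.$$
By the monotonicity of $\Omega/r$ and of $\nu/r$,
$$\int\Omega p_2=\iint\frac{\Omega(s)}{r(s)}\,r(s)\,r(y)\,\nu(s+y)\le\iint\frac{\Omega(s+y)}{r(s+y)}\,r(s)\,\nu(y)\,r(s+y)=\int\Omega v.$$
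Thus $\dot\psi_2\le0$, and all three terms in (13) are non-positive. ∎

### 3.3 The optimal threshold

**Theorem 6.** *Suppose in addition that $F$ is not exponential.*

*(i) The function $\overline T(\theta)$ has a unique minimizer $\theta_{opt}\in(0,\infty)$. It is strictly decreasing before $\theta_{opt}$ and strictly increasing after it. The minimizer is the point where $m_\theta-\Psi(\theta)$ changes sign.*

*(ii) For every $\theta$,*
$$g(\theta)\ge g(\theta_{opt})\,\min\Big\{\frac{z_\theta-1}{z_{\theta_{opt}}-1},\ \frac{z_\infty-z_\theta}{z_\infty-z_{\theta_{opt}}}\Big\}.$$

*(iii) For fixed $F$, the threshold $\theta_{opt}$ is non-decreasing in $\lambda$.*

**Proof.** By (5), (8) and dominated convergence, $g(\theta)\to0$ as $\theta\to0$ and as $\theta\to\infty$.

Suppose that $m-\Psi$ vanishes on an interval. Then $\Psi$ is constant there, so by (13) we have $\zeta=0$ for some $\theta$ in the interval. For this $\theta$ the function $r$ is exponential. Hence $k$ is exponential and $\Omega=0$. It follows that $h$ is constant on $[\theta,\infty)$ and that $m_\theta=\Psi(\theta)=0$. By (1), $h$ is then constant everywhere, a contradiction. Statements (i) and (ii) now follow from the concavity of $g$ in $z$.

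For (iii), comparison of (11) with (8) and (9) shows that, for almost every $\theta$,
$$\frac{\Psi(\theta)}\lambda=\frac1{\overline F(\theta)}\int_{(\theta,\infty)}\frac{-\partial_\theta E_{\theta,\infty}(x)}{\beta^2}\,\mu(dx),\qquad\text{where } \beta=\lambda z_\theta.$$
Fix $\theta$. Both $\beta$ and $W_\theta$ increase with $\lambda$, and $k=\beta\overline F(\theta+\cdot)$. So the factor $k(y)k(t)/\beta^2$ arising from (10) does not depend on $\lambda$. By (4), $(G(t)-G(y))/q$ is a power series in $\beta$ with non-negative coefficients. Since $\beta\,\partial_\beta U=U*r$ and $\Delta=U*\check U*(U-\check U)$,
$$\beta\,\partial_\beta\Delta=\Delta+2(r+\check r)*\Delta,$$
which is positively odd.

Thus $\Psi/\lambda$ is non-decreasing in $\lambda$, while $m_\theta/\lambda$ does not depend on $\lambda$. The sign change in (i) can therefore only move to the right. ∎

## 4 The system with any number of levels

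### 4.1 A guaranteed fraction of the gain

The main step is the following superadditivity property of the loss.

**Lemma 7.** *For $0<a<c\le\infty$,*
$$\frac{L(0,a)}{z_a-1}+\frac{L(a,c)}{z_c-z_a}\le\frac{L(0,c)}{z_c-1}.$$

**Proof.** Write $m=m_a$, $P=\rho_a-m=a\phi(a)+h(a)A_a$, and $w(x)=\delta_x/\delta_a=1-K$. Note that $z_c-z_x=z_a(R-1/w)$.

*Step 1: a family of measures.* For $t>0$ define
$$\pi_t(dx)=\frac{\delta_t-\delta_x}{\phi(t)}\,\mu(dx),\qquad x>t.$$
For $s\ge t$ we have $h(s)-h(x)\le h(s)\,(1-h(x)/h(t))$. Hence
$$\pi_t((t,x])=\frac1{\phi(t)}\int_t^x\phi(s)\,(h(s)-h(x))\,ds\le1-\frac{h(x)}{h(t)}=\frac{\mu((t,x])}{h(t)}.$$
So $\pi_t$ has mass at most one. Moreover, for bounded, continuous, non-increasing $f\ge0$,
$$h(t)\int f\,d\pi_t\le\int_{(t,\infty)}f\,d\mu.\tag{14}$$
The function $t\mapsto\int f\,d\pi_t$ is locally absolutely continuous, and its derivative is the left side of (14) minus the right side. It is therefore non-increasing.

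Restrict $\pi_a$ to $(a,c)$ and place the missing mass at $c$, where $w=1/R$. Let $\mathsf E$ be the expectation under the resulting probability measure. Put
$$\gamma=\mathsf E[Rw-1]\in[0,R-1],\qquad B=R-1-\gamma.$$
By Jensen's inequality,
$$\mathsf E[R-1/w]\le R-\frac R{1+\gamma}=\gamma+\frac{\gamma B}{1+\gamma}=:\gamma_1.\tag{15}$$

*Step 2: the upper level.* By Lemma 2, $L(a,c)\le\overline L:=L_0+L_1$, where
$$L_0=\int_{(a,c)}(z_c-z_x)A_{a,x}\,d\mu,\qquad L_1=\sigma_a\int_{(a,c)}(z_c-z_x)K^2\,d\mu.$$
Since $A_{a,x}=\int_a^x(\delta_t-\delta_x)\,dt$, we have
$$L_0=\int_a^c\phi(t)\int(z_c-z_x)^+\,\pi_t(dx)\,dt.$$
The inner integral is at most $z_c-z_t$. By Step 1 and (15), it is also at most $z_a\gamma_1$. The substitution $y=z_t/z_a$ gives
$$L_0\le\int_1^R\min(\gamma_1,R-y)\,\frac{dy}{y^2}=\gamma_1-\ln(1+\gamma)\le\gamma B+\frac{\gamma^2}2.$$

Next, $\phi(a)=\int_a^\infty h\phi\le h(a)\delta_a$, so $\sigma_az_a\phi(a)\le P$. Using (15) again,
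$$L_1=\sigma_az_a^2\phi(a)\,\mathsf E[(1-w)(R-1/w)]\le z_aP(\gamma_1-\gamma)\le z_aP\gamma B.$$
As $\delta_a+P=1-m$, we obtain
$$\overline L\le z_a\big[(1-m)\gamma B+\delta_a\gamma^2/2\big].\tag{16}$$

*Step 3: the lower level.* For $x\le a$ we have $m_x\le\min(m,\rho_x)$. By (9),
$$L(0,a)\le m(z_a-1)-\int_0^m\frac{m-y}{(1-y)^2}\,dy\le z_a\big[m\rho_a-\delta_am^2/2\big].\tag{17}$$

*Step 4: the saving from the split.* Let $\Gamma=L(0,c)-L(0,a)-\overline L$. By (6) and (9),
$$\Gamma=m(z_c-z_a)+\int_{(a,c)}(z_c-z_x)\big[A_a(1-K^2)+a\delta_aKw\big]\,d\mu.$$
The second term in the bracket contributes exactly $z_aa\phi(a)\gamma$. For the first term, use $1-K^2\ge w$ and then (14) with $f=(Rw-1)^+$. This term contributes at least $z_aA_ah(a)\gamma$. Therefore
$$\Gamma\ge z_a\big[m(R-1)+P\gamma\big].\tag{18}$$

*Step 5: conclusion.* We have $z_a-1=z_a\rho_a$ and $z_c-z_a=z_a(R-1)$. So the lemma, even with $\overline L$ in place of $L(a,c)$, holds if
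$$D:=\Gamma-\frac{R-1}{\rho_a}\,L(0,a)-\frac{\rho_a}{R-1}\,\overline L\ \ge0.$$
Put $s=\gamma/(R-1)$ and $t=m/\rho_a$. Both lie in $[0,1]$. From (16)–(18),
$$\begin{aligned}\frac D{z_a\rho_a(R-1)}&\ge t+(1-t)s-\Big(t-\frac{\delta_at^2}2\Big)-(1-\rho_at)\,s(1-s)-\frac{\delta_as^2}2\\&=\frac{\delta_a}2(t-s)^2+\rho_as^2(1-t)\ \ge0.\qquad∎\end{aligned}$$

**Theorem 8.** *For every DHR distribution with finite mean, every $\rho<1$ and every $\Theta$,*
$$g(\Theta)\ge\Big(1-\max_{1\le i\le n}\frac{z_{\theta_i}-z_{\theta_{i-1}}}{z_\infty-1}\Big)\,g^*.$$
*In particular, the thresholds defined by*
$$\frac{\rho_{\theta_i}}{1-\rho_{\theta_i}}=\frac in\cdot\frac\rho{1-\rho},\qquad i=1,\dots,n-1,\tag{19}$$
*satisfy*
$$\overline T(\Theta)\le\frac1n\,\overline T^{PS}+\Big(1-\frac1n\Big)\overline T^{FB}.$$

**Proof.** Applying Lemma 7 to the successive levels gives
$$\sum_{i=1}^n\frac{L(\theta_{i-1},\theta_i)}{z_{\theta_i}-z_{\theta_{i-1}}}\le\frac{L(0,\infty)}{z_\infty-1}.$$
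Now use (8). Under (19) the points $z_{\theta_i}$ are equally spaced. ∎

Rule (19) uses only the load carried by each level. It needs no estimate of the hazard rate or of the variance.

### 4.2 Tightness of the guarantee

**Proposition 9.** *Fix $n\ge2$ and $0<\rho<1$, and let $y=-\ln(1-\rho)$. Take $\overline F(x)=(1+x)^{-\alpha}$ with $\alpha>1$ close enough to one. Then every $\Theta$ with $n$ levels satisfies*
$$g(\Theta)\le\Big(1-\frac{c_\rho}n\Big)g^*,\qquad\text{where } c_\rho=\frac{y^2/2}{e^y-1-y}.$$
*Moreover, $c_\rho\to1$ as $\rho\to0$.*

**Proof.** The function $T$ is non-decreasing, and by (2) its slope on a level $(a,c]$ is at least $z_c$. By the inequality of arithmetic and geometric means,
$$\lambda\overline T(\Theta)=\int\phi\,dT\ge\sum_{i=1}^n\Big(\frac{z_{\theta_i}}{z_{\theta_{i-1}}}-1\Big)\ge n(e^{y/n}-1)>y+\frac{y^2}{2n}.$$
We also have $\lambda\overline T^{PS}=e^y-1$.

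Since $\tau'=z+2\phi z\tau$, we get $\lambda\overline T^{FB}=y+2\int\phi^2z\tau$. Here $z_x\tau_x\le xz_\infty^3$. As $\lambda=\rho(\alpha-1)$, we have $\int x\phi(x)^2dx\le\rho^2(\alpha-1)/2$. Thus $\lambda\overline T^{FB}\to y$ as $\alpha\downarrow1$, and the claim follows. ∎

### 4.3 Diminishing returns

**Theorem 10.** *Let $F$ be a non-exponential DHR distribution with finite mean, and let $\rho<1$. There is a random closed interval $\mathcal I\subset(0,\infty)$, whose law depends only on $F$ and $\lambda$, such that for every finite set of thresholds*
$$g(\Theta)=g^*\,\mathsf P(\Theta\cap\mathcal I\ne\emptyset).$$

**Proof.** Fix $x>0$ and consider $(a,c)\mapsto E_{a,c}(x)$ on $[0,x]\times[x,\infty]$. This function is continuous, by (2), (4) and (5). It vanishes when $a=x$ or $c=x$. By Lemma 4, for $a\le a'\le x\le c'\le c$,
$$E_{a,c}(x)-E_{a',c}(x)-E_{a,c'}(x)+E_{a',c'}(x)\ge0.$$
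Hence there is a finite measure $M_x$ on the pairs $(s,t)$ with $0<s<x<t<\infty$ such that
$$E_{a,c}(x)=M_x\{s>a,\ t<c\}.$$
By continuity, its marginals have no atoms. For $x\notin(a,c)$ the set on the right has $M_x$-measure zero.

Put $M=\int M_x\,\mu(dx)$. Then $L(a,c)=M\{[s,t]\subset(a,c)\}$, and $M$ has total mass $\lambda g^*$. Let $\mathcal I=[s,t]$ have the law $M/(\lambda g^*)$. An interval misses $\Theta$ exactly when it lies inside one level, so (8) gives the result. ∎

Let $g_n$ be the largest gain with at most $n$ levels. The end points of $\mathcal I$ have no atoms, so $g$ is continuous on $[0,\infty]^{n-1}$ and $g_n$ is attained. Repeated thresholds, and thresholds at $0$ or $\infty$, have no effect.

**Corollary 11.** *Under the assumptions of Theorem 10, the following hold.*

*(i) If $\Theta\subset\Theta'$, then for every $\theta$,*
$$g(\Theta\cup\{\theta\})-g(\Theta)\ \ge\ g(\Theta'\cup\{\theta\})-g(\Theta')\ \ge0.$$

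*(ii) For $n\ge2$ we have $g_{n+1}-g_n\le g_n-g_{n-1}$.*

*(iii) Optimal thresholds $\theta_i$ for $n$ levels and $\theta'_i$ for $n+1$ levels can be chosen so that*
$$\theta'_1\le\theta_1\le\theta'_2\le\dots\le\theta_{n-1}\le\theta'_n.$$

**Proof.** The first increment in (i) equals $g^*\,\mathsf P(\theta\in\mathcal I,\ \Theta\cap\mathcal I=\emptyset)$, which is non-negative and decreases as $\Theta$ grows.

Given two lists of thresholds, merge them in increasing order and deal the entries alternately into two new lists. An interval containing exactly one entry is hit by one list both before and after. An interval containing at least two entries is hit by both new lists. So the sum of the two gains does not decrease.

Applied to optimal lists for $n-1$ and $n+1$ levels, this gives $g_{n-1}+g_{n+1}\le2g_n$, which is (ii). Applied to optimal lists for $n$ and $n+1$ levels, it gives two interlaced lists of the same lengths as before. Both must be optimal, which is (iii). ∎

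Deducing (ii) from a quadrangle inequality is standard in combinatorial optimization [3]. The last inequality in (i) includes the splitting of upper PS levels, which was not covered in [1].

## 5 Conclusion

For Poisson arrivals and DHR job sizes with finite mean, the natural coordinate for a threshold is $1/(1-\rho_\theta)$. In this coordinate the choice of the TLPS threshold is a convex problem. Equal spacing of $n$ levels in the same coordinate recovers at least the fraction $1-1/n$ of the optimal gain. With optimal thresholds, each new level brings no more than the previous one.

Rule (19) gives a worst-case guarantee and is in general not the optimal choice. We have not determined the best guaranteed fraction at a given positive load. Convexity and uniqueness have been proved only for a single threshold.

## 6 Appendix: Proofs of Lemmas 1 and 4

### 6.1 Proof of Lemma 1

Let $c=\infty$, and suppose first that $h_a(s)=h(a+s)$ is smooth. Put $\chi=-r'/r$. Differentiating $r=k+k*r$ gives
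$$\chi(s)+k(0)=h_a(s)+\int_0^s\big(h_a(t)-h_a(s)\big)\,k(t)\,\frac{r(s-t)}{r(s)}\,dt.$$
A second differentiation gives
$$\chi'(s)=h_a'(s)\frac{k(s)}{r(s)}+\int_0^s\big(h_a(t)-h_a(s)\big)\,k(t)\,\frac{r(s-t)}{r(s)}\int_{s-t}^s\chi'(y)\,dy\,dt.$$
This is a linear Volterra equation for $\chi'$, with a continuous non-negative kernel and a non-positive free term. Its Neumann series shows that $\chi'\le0$, so $r$ is log-convex.

In general $h_a$ is bounded, since $a>0$. Approximate it almost everywhere by uniformly bounded, smooth, non-increasing functions. The corresponding $k$ and $r$ converge locally uniformly, and log-convexity is preserved. Being log-convex and integrable, $r$ is non-increasing.

Now let $c<\infty$. On $(0,\ell)$ the function $r$ is the same as for $c=\infty$. Consider the non-negative, non-increasing functions $f$ that coincide with $r$ on $(0,\ell)$. Replace $f(s)$, for $s\ge\ell$, by $\int_0^\ell k(t)f(s-t)\,dt$. The new value at $\ell$ is $r(\ell-)-k(\ell-)$, so the new function belongs to the same class. This map is a contraction in the supremum norm, and its fixed point is $r$. Hence $r$ is non-increasing, and by (4) so is $u$. ∎

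### 6.2 Proof of Lemma 4

In this subsection, products and powers of measures denote convolutions.

*Step 1: the derivative in $a$.* Put $f_a(s)=(\delta_{a+|s|}-\delta_x)^+$. By (2) and (4),
$$E_{a,c}(x)=\tau_a\int f_a\,dC+z_cA_{a,x}-W_x+W_a.\tag{20}$$
Let $\hat f(\omega)=\int e^{-i\omega s}f(s)\,ds$. Then $\tau_a\hat C=\sigma_a/|\Phi_a|^2$, where
$$\Phi_a=\delta_a(1-\hat k)=\delta_a-\int_a^c\phi(t)e^{-i\omega(t-a)}dt.$$
Direct differentiation gives $\partial_a\Phi_a=-i\omega\hat r\,\Phi_a$. Therefore
$$\partial_a(\tau_a\hat C)=z_a\hat C+\tau_a\,i\omega\hat\Delta.$$

Separate the atom of $C$ in (20), and apply Parseval's identity to the rest. Since $\phi$ has bounded variation, $\hat f_a=O(\omega^{-2})$, while $\partial_a\hat f_a$, $\hat C-1$ and $\hat\Delta$ are $O(|\omega|^{-1})$. These bounds are locally uniform in $a$, so we may differentiate under the integral. The result is
$$\partial_a\Big(\tau_a\int f_a\,dC\Big)=\int_0^\xi kG+2\tau_a\delta_a\int_0^\xi k\Delta-\tau_a\phi(a)-2\tau_a\delta_a\int_0^\xi ku,$$
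where the last two terms come from $\partial_af_a$. The remaining terms of (20) have derivative $-RK+\phi(a)\tau_a$. Hence
$$-\partial_aE_{a,c}(x)=S_1+2(W_a+a)S_2,\qquad S_1=\int_0^\xi k(R-G),\qquad S_2=\int_0^\xi k(u-\Delta).$$

Letting $\xi\to\ell$ in (7) gives $\int kG=qR$. Also $\Delta=U^2\check U-U\check U^2$, so $k*\Delta=\Delta-C+\check U^2$. Thus, for $y>0$,
$$R-G(y)=\frac1q\int_0^\ell k(t)\,(G(t)-G(y))\,dt,\qquad u(y)-\Delta(y)=\int_0^\ell k(t)\,\Delta(t-y)\,dt.$$
Substitute these into $S_1$ and $S_2$. The contributions of $t<\xi$ cancel by antisymmetry. This proves (10) and shows that $S_1,S_2\ge0$.

It remains to prove that $S_1$ and $S_2$ are non-decreasing in $c$. By continuity it suffices to consider finite $c$.

*Step 2: monotonicity of $S_1$.* Let a tilde denote the quantities for some $\tilde c>c$. By (4), $\tilde u\ge u$, so $(\tilde R-\tilde G)-(R-G)$ is non-increasing. As a function of $\xi\in[0,\ell]$, the difference $\tilde S_1-S_1$ therefore attains its minimum at an end point. It is zero at $\xi=0$, and it equals $\tilde S_1\ge0$ at $\xi=\ell$.

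*Step 3: monotonicity of $S_2$.* Let $\mathsf a$, $\mathsf b$ and $\mathsf p$ be the densities, away from the origin, of $U\check U^3$, $C^2$ and $U\check U^2$. By Lemma 1,
$$\mathsf a(s)=\int r(s+y)\,U^3(dy)$$
is non-increasing for $s>0$. The density $\mathsf b$ is even and non-increasing for $s>0$, because convolution preserves symmetric unimodality. For $|y|<\ell$ write $\mathcal Df(y)=f(\ell-y)-f(\ell+y)$, an odd function of $y$.

Termwise differentiation of the convolution series gives $\partial_\ell U=k(\ell-)\,U^2\varepsilon_\ell$. Apply this to $C-U^2\check U+U\check U^2$, whose density on $(0,\xi)$ is $u-\Delta$. We find that $S_2$ is absolutely continuous in $\ell>\xi$, with
$$\partial_\ell S_2=k(\ell-)\int_0^\xi k(y)\big[\mathsf p(\ell-y)+\mathsf p(\ell+y)+\mathcal D\mathsf b(y)-2\mathcal D\mathsf a(y)\big]\,dy.\tag{21}$$

Evaluate the identity $U\check U^3=U\check U^2+\check k\,U\check U^3$ at $\ell-y$, and the identity $U\check U^3=\check U^3+k\,U\check U^3$ at $\ell+y$. Subtraction gives
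$$\mathcal D\mathsf a(y)=\mathsf p(\ell-y)-\int_0^\ell k(t)\,\mathcal D\mathsf a(t-y)\,dt.$$
Similarly, $C^2=U\check U^2+k\,C^2$ gives $\mathcal D\mathsf b(y)=\mathsf p(\ell-y)-\mathsf p(\ell+y)+V(y)$, where
$$V(y)=k(\ell-y)+\int_0^\ell k(t)\big[\mathsf b(\ell-t-y)-\mathsf b(\ell-t+y)\big]\,dt.$$
We have $V\ge0$, since $|\ell-t-y|\le\ell-t+y$.

Substitute both expressions into (21). All terms with $\mathsf p$ cancel, and the part $t<\xi$ of the double integral vanishes by oddness. What is left is
$$\frac{\partial_\ell S_2}{k(\ell-)}=\int_0^\xi kV+2\int_0^\xi\!\!\int_\xi^\ell k(y)k(t)\,\mathcal D\mathsf a(t-y)\,dt\,dy\ \ge0.\qquad∎$$

## References

[1] S. Aalto and U. Ayesta, "Mean delay analysis of multi level processor sharing disciplines", in Proceedings of IEEE INFOCOM 2006.

[2] S. Aalto, U. Ayesta and E. Nyberg-Oksanen, "Two-level processor-sharing scheduling disciplines: mean delay analysis", in Proceedings of ACM SIGMETRICS/Performance 2004, pp. 97–105.

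[3] A. Aggarwal, B. Schieber and T. Tokuyama, "Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications", *Discrete and Computational Geometry*, v. 12, 1994.

[4] K. Avrachenkov, U. Ayesta and P. Brown, "Batch arrival processor-sharing with application to multi-level processor-sharing scheduling", *Queueing Systems*, v. 50, 2005, pp. 459–480.

[5] K. Avrachenkov, P. Brown and N. Osipova, "Optimal choice of threshold in Two Level Processor Sharing", INRIA Research Report 6215, 2007, arXiv:0706.1563.

[6] N. G. de Bruijn and P. Erdős, "On a recursion formula and on some Tauberian theorems", *Journal of Research of the National Bureau of Standards*, v. 50, 1953.

[7] Y. Chen and J. Dong, "Scheduling with service-time information: the power of two priority classes", 2021, arXiv:2105.10499.

[8] A. G. Hawkes, "Point spectra of some mutually exciting point processes", *Journal of the Royal Statistical Society, Series B*, v. 33, 1971.

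[9] J. Kim and B. Kim, "Concavity of the conditional mean sojourn time in the M/G/1 processor-sharing queue with batch arrivals", *Queueing Systems*, v. 58, 2008.

[10] L. Kleinrock, *Queueing Systems, vol. 2*, John Wiley and Sons, 1976.

[11] L. Kleinrock and R. R. Muntz, "Processor sharing queueing models of mixed scheduling disciplines for time shared systems", *Journal of the ACM*, v. 19, 1972.

[12] C. Liu, T. Lykouris, J. Shen and A. Wierman, "Sparse predict and demote: optimal scheduling with minimal size advice", 2026, arXiv:2611.10293.

[13] R. Righter and J. G. Shanthikumar, "Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures", *Probability in the Engineering and Informational Sciences*, v. 3, 1989.

[14] Z. Scully, M. Harchol-Balter and A. Scheller-Wolf, "Simple near-optimal scheduling for the M/G/1", 2019, arXiv:1907.10792.
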